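# Sharp Limits on Ambient Wind Estimation Without Vision in Steady, Nonuniform Planar Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flying or swimming agent that cannot see the ground still benefits from knowing which way the surrounding fluid moves. An observability analysis by van Breugel suggested that the direction of acceleration can stand in for vision. For a physical accelerometer in spatially uniform wind, Galilean invariance rules this out. This paper determines how much can be recovered when the wind is an unknown steady field with nonsingular gradient and Hölder smoothness $s>1$. The agent is a calibrated planar flyer with linear drag, bounded thrust and a fixed flight time. It senses its heading and the directions of its airspeed and acceleration, with both vectors subject to errors of size at most $\varepsilon$. For sufficiently weak gradients, the optimal worst-case error in wind direction changes abruptly at the agent's top airspeed. In slower wind, given time to fly a loop, it has order $\varepsilon$. If the wind may be faster, it has order $\varepsilon^{(s-2)/s}$ for deterministic control when $s>2$, and order $\varepsilon^{(2s-3)/(2s+1)}$ for randomized control when $s>3/2$. It stays bounded away from zero for $s\le2$ and $s<3/2$, respectively. The lower bounds cover arbitrary feedback, and explicit maneuvers attain the rates.

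## I. Introduction

An animal carried by a uniform flow feels only its motion relative to the fluid, so the flow direction is usually inferred with the help of vision [1]. Some nocturnal migrants nevertheless appear to detect it mechanically [2]. Proposed cues include the statistics of turbulent accelerations [3] and, in fish, flow gradients sensed around the body [4].

Van Breugel [5] asked what can be inferred from the angular signals found in the insect brain. That analysis showed that heading, airspeed angle and visual drift angle make wind direction locally observable during suitable maneuvers. It also proposed replacing the visual angle with an inertial one when vision is poor. Later work developed estimators and quantitative observability measures for sensor sets that include vision [6], [7]. As Sec. IV-A explains, however, the inertial output in [5] contains a ground-velocity term that an accelerometer does not register. What the wind-inertial sensor set can achieve therefore remains to be determined.

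Spatial structure offers a way forward, because a steady flow pattern is attached to the ground. Song and Mohseni combined inertial and relative-flow measurements for navigation, first with a flow map [8] and then while constructing one [9]. Magnetometer arrays obtain velocity by comparing the temporal change of a steady field with its measured gradient [10], and Cramér–Rao bounds are available for such arrays [11]. To our knowledge, optimal error bounds over all maneuvers have not been obtained for a single point sensor in an unknown field.

This paper gives such bounds for the calibrated version of the model in [5], in steady wind with a weak but nonsingular gradient. An agent that is faster than the wind can cross its own track, and its error is then proportional to the sensor error (Theorem 1). An agent that is swept downwind never visits a point twice. It must measure the gradient by zigzagging, and fine structure in the wind can imitate the effect of a zigzag. Theorem 2 gives the resulting optimal rates and shows that random zigzags do better than every deterministic feedback law. Following [5], we call the agent a *fly*.

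## II. System Model

In global coordinates, the translational dynamics of [5] are

$$\dot x=v,\qquad \dot v=u-K(\phi)a,\qquad a=v-w(x). \tag{1}$$

Here $x\in\mathbb R^2$ is position, $a$ is the airspeed vector, $w$ is the wind, and $u$ is thrust per unit mass, with $|u|\le U$. The symmetric drag matrix $K(\phi)$ has eigenvalue $\kappa_\parallel$ along the heading $\phi$ and $\kappa_\perp$ across it, where $0<\kappa_\parallel\le\kappa_\perp$. The top steady airspeed is

$$V=U/\kappa_\parallel .$$

The heading equation in [5] does not involve the wind, so we treat $\phi$ as a known input. Our lower bounds allow any heading history, and our maneuvers use a constant heading or a constant turning rate. Flight starts from $x(0)=0$, $\phi(0)=0$ and $a(0)=a_0e_1$, with $0<a_0<V$, and lasts for a time $T$. The goal is to estimate $\zeta=\arg w(0)$.

### A. Sensor measurements

The fly measures

$$\phi,\qquad \gamma=\arg(a+\nu_1)-\phi,\qquad \alpha=\arg(\dot v+\nu_2)-\phi,\qquad |\nu_1|,|\nu_2|\le\varepsilon. \tag{2}$$

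The errors may be any measurable functions of time, the wind field and the inputs applied so far.

A *strategy* reads (2) on a finite time grid, which may be arbitrarily fine. Each reading uses the inputs in force just before it. After a reading, the strategy chooses piecewise continuous inputs for the next interval, and at time $T$ it returns an estimate $\hat\zeta$. These choices are measurable functions of past readings. A *randomized* strategy may also use a random seed, drawn after the field is fixed. The fly knows $\varepsilon$ and all model constants.

### B. Wind fields

Fix $s>1$, $0<4\lambda\le M$ and $0<W_-<W_+$, and put $n=\lceil s\rceil-1$. The class $\mathcal W_s$ consists of the divergence-free fields on $\mathbb R^2$ such that:

- derivatives of orders $1,\dots,n$ are bounded by $M$, and the $n$th derivative is $(s-n)$-Hölder with constant $M$;
- both singular values of $\nabla w$ are at least $\lambda$ everywhere;
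- $W_-\le|w(0)|\le W_+$.

Thus $s=2$ means that the gradient is Lipschitz. With angles compared on the circle, define

$$\mathcal E_{\rm ran}(\varepsilon)=\inf_{\text{strategies}}\ \sup_{w\in\mathcal W_s,\ \text{errors}}\mathbb E|\hat\zeta-\zeta|.$$

Define $\mathcal E_{\rm det}\ge\mathcal E_{\rm ran}$ by restricting to deterministic strategies.

Throughout, $\varepsilon$ is sufficiently small. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the fixed parameters above. They do not depend on $\varepsilon$, the field or the strategy. Every lower bound below holds even if the fly receives the full vectors $a+\nu_1$ and $\dot v+\nu_2$.

## III. Lower Bounds from Indistinguishability (a review)

We use the standard method of two mixed hypotheses [12]. Let a random parameter $\theta$ index two families $w^0_\theta,w^1_\theta\in\mathcal W_s$, whose wind directions $\zeta^0,\zeta^1$ do not depend on $\theta$. Fix a strategy and the rules generating the errors. Suppose that for each seed there is a map $\Phi$ such that:

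- the readings in $w^0_\theta$ and $w^1_{\Phi(\theta)}$ coincide;
- the laws of $\theta$ and $\Phi(\theta)$ have total variation distance $\mathrm{TV}\le1/2$.

For each seed, the probabilities that $\hat\zeta$ is at least as close to the wrong direction as to the right one then sum to at least $1/2$ over the two families. Each such event costs at least $|\zeta^1-\zeta^0|/2$. Averaging over seeds gives

$$\sup\mathbb E|\hat\zeta-\zeta|\ge|\zeta^1-\zeta^0|/8. \tag{3}$$

A single pair of fields with identical readings is a special case.

Feedback will make $\Phi$ nonlinear. Call a measurable map $d:\mathbb R^N\to\mathbb R^N$ *predictable* if $d_k(\theta)$ depends only on $\theta_0,\dots,\theta_{k-1}$. The next lemma rests on a finite-dimensional form of the familiar isometry for stochastic integrals [13].

**Lemma 1.** *Let $\{\ell_I\}$ be a basis of $\mathbb R^N$. Suppose the variables $\xi_I=\ell_I\cdot\theta$ are independent with density $f(\xi)=\frac{35}{32}(1-\xi^2)_+^3$. If $d$ is predictable and $|d_k|\le\bar d$ for all $k$, then*

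$$\mathrm{TV}\big(\theta,\theta+d(\theta)\big)\le2\bar d\,\Big(\sum_I\|\ell_I\|_1^2\Big)^{1/2}.$$

*Proof.* The density $\Pi$ of $\theta$ is $C^2$ and compactly supported. Each map $\Phi_t=\mathrm{id}+td$ can be inverted one coordinate at a time and preserves Lebesgue measure by Fubini's theorem. Hence

$$2\,\mathrm{TV}=\int|\Pi\circ\Phi_1-\Pi|\le\int_0^1\!\!\int|(d\circ\Phi_t^{-1})\cdot\nabla\Pi|\,d\theta\,dt .$$

The map $d\circ\Phi_t^{-1}$ is again predictable and bounded by $\bar d$, so it suffices to bound $\int|d\cdot\nabla\Pi|$ for all such maps. Mollification preserves both properties, so we may take $d$ smooth.

The Jacobian of $d$ is strictly triangular. Thus $\operatorname{div}d=0$ and

$$\sum_{i,k}\partial_i\partial_k(d_id_k)=\sum_{i,k}\partial_id_k\,\partial_kd_i=0 .$$

Integrating by parts twice gives $\int d^T(\nabla^2\Pi)d=0$. Therefore, integrating over $\{\Pi>0\}$,

$$\int\frac{(d\cdot\nabla\Pi)^2}{\Pi}=\int\Pi\sum_I(-\log f)''(\xi_I)\,(\ell_I\cdot d)^2\le\frac{21}{2}\,\bar d^2\sum_I\|\ell_I\|_1^2 .$$

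Here we used $(-\log f)''\ge0$ and $\int f\,(-\log f)''=21/2$. The Cauchy–Schwarz inequality finishes the proof. ∎

## IV. Analysis

We begin with uniform wind, then show what the three angles reveal about a nonuniform field. The last two subsections treat wind that is slower than the fly and wind that may be faster.

### A. Uniform wind

Let $w(x,t)$ be any wind and $v_c$ any constant vector, and consider

$$w'(x,t)=w(x-v_ct,\,t)+v_c. \tag{4}$$

If $x(t)$ solves (1) in $w$, then $x(t)+v_ct$ solves it in $w'$ with the same inputs, airspeed and acceleration. The readings (2) are therefore identical under any strategy. This is classical Galilean invariance. In spatially uniform wind it means that $w(0)$ can be replaced by any other vector without detection.

The inertial output in [5, Sec. IV-B] is instead $\dot v_\perp/\dot v_\parallel$, formed from the derivatives of the body-frame velocity components. An accelerometer measures

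$$\big(\dot v_\parallel-v_\perp\dot\phi,\ \ \dot v_\perp+v_\parallel\dot\phi\big).$$

The two differ by terms containing ground velocity whenever the fly turns. The rank calculation for the output in [5] thus does not transfer to an accelerometer.

For a steady field with nonsingular gradient, (4) with $v_c\ne0$ is no longer steady. This is what makes estimation possible in $\mathcal W_s$.

### B. Measuring changes in the wind

A *plan* on $[0,T_0]$ consists of a continuous heading $\phi(t)$ and a continuous, piecewise $C^1$ function $a^*(t)$ with $a^*(0)=a_0e_1$. For some margin $\mu>0$ it must satisfy

$$|a^*|\le V,\qquad|\dot a^*+Ka^*|\le U-\mu,\qquad|\det(\dot a^*,Ka^*)|\ge\mu. \tag{5}$$

Its ground track, and the change of wind along that track, are

$$x^*(t)=w(0)t+\int_0^ta^*,\qquad g(t)=w(x^*(t))-w(0).$$

**Lemma 2.** *Suppose $MT_0$ is small enough, depending only on $\mu,U,\kappa_\parallel,\kappa_\perp,W_+$. Then the fly can compute $\hat g$ with $|\hat g-g|\le C\varepsilon$ on $[0,T_0]$. The constant is uniform over plans with the same $\mu$ and $T_0$.*

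*Proof.* Sample at intervals of at most $\varepsilon$. Hold an estimate $\hat a$ between samples, starting from $a_0e_1$, and apply $u=\dot a^*+K\hat a$. At each sample, let $e_\alpha,e_\gamma$ be the measured unit vectors in global coordinates. Solve

$$u=y_1e_\alpha+y_2Ke_\gamma,\qquad\text{and set }\ \hat a=y_2e_\gamma .$$

For exact directions, (1) shows that the solution is $(y_1,y_2)=(|\dot v|,|a|)$.

Consider the initial period during which $|u|\le U$, $|a|\le2V$ and $|\det(\dot v,Ka)|\ge\mu/2$. The vectors $a$ and $\dot v$ then have lengths bounded above and below, and the linear system is uniformly well conditioned. Since $\dot a$ is also bounded, $|\hat a-a|\le C\varepsilon$ throughout this period. Consequently

$$\dot v=\dot a^*+O(\varepsilon),\qquad x=x^*+O(\varepsilon),\qquad a=a^*-g+O(\varepsilon).$$

Now $|g|\le MT_0(W_++V)$. For small $MT_0$ and $\varepsilon$, (5) shows that the three assumed inequalities hold with a fixed margin. They therefore persist up to $T_0$. Take $\hat g=a^*-\hat a$. ∎

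### C. Wind slower than the fly

**Theorem 1.** *Suppose $W_+<V$. There are $T_1,M_1>0$ such that, if $T\ge T_1$ and $M\le M_1$, then for every $s>1$,*

$$\mathcal E_{\rm det}(\varepsilon)\asymp\mathcal E_{\rm ran}(\varepsilon)\asymp\varepsilon .$$

*Proof.* The upper bound uses loop closure, as in localization and mapping. Choose $V'$ with $\max(a_0,W_+)<V'<V$, and use the plan

$$\phi=\omega t,\qquad a^*(t)=\min\{a_0(1+\omega t),V'\}\,(\cos\omega t,\sin\omega t).$$

Here $Ka^*=\kappa_\parallel a^*$, $|\dot a^*|\le2\omega V'$ and $|\det(\dot a^*,Ka^*)|=\kappa_\parallel\omega|a^*|^2$. Thus (5) holds for a small fixed $\omega$. Let $T_1$ allow two revolutions at speed $V'$, and choose $M_1$ so that Lemma 2 applies on $[0,T_1]$.

During those revolutions, the mean of $a^*$ over $[t-\Delta,t+\Delta]$ is

$$V'\,\frac{\sin\omega\Delta}{\omega\Delta}\,(\cos\omega t,\sin\omega t).$$

Because $W_+<V'$, this equals $-w(0)$ for some $t$ and some $\Delta\in[\Delta_0,\pi/\omega]$, where $\Delta_0>0$ is independent of $w$. The track $x^*$ therefore passes through the same point at two times at least $2\Delta_0$ apart.

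The fly chooses $t_2-t_1\ge2\Delta_0$ to minimize $|\hat g(t_2)-\hat g(t_1)|$ to within $\varepsilon$. Then $|g(t_2)-g(t_1)|=O(\varepsilon)$. By Hadamard's theorem [14], a $C^1$ map of $\mathbb R^2$ with uniformly bounded inverse Jacobian is a diffeomorphism. Thus $w^{-1}$ is $1/\lambda$-Lipschitz, and $|x^*(t_2)-x^*(t_1)|=O(\varepsilon)$. It follows that

$$w(0)=-\frac1{t_2-t_1}\int_{t_1}^{t_2}a^*+O(\varepsilon).$$

Since $|w(0)|\ge W_-$, this determines $\zeta$ to within $O(\varepsilon)$.

For the lower bound, take two fields of the form $w(0)+\lambda(x_2,x_1)$ whose values at the origin have equal length and differ in direction by $c\varepsilon$. Under equal inputs, Gronwall's inequality shows that their airspeeds and accelerations differ by at most $\varepsilon$ if $c$ is small. Errors in the second field can therefore reproduce the exact readings from the first. Apply (3). ∎

### D. Wind that may be faster than the fly

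**Theorem 2.** *Suppose $W_+>V$. For every $T>0$ there is $\lambda_1>0$ such that, if $\lambda\le\lambda_1$, then*

$$\mathcal E_{\rm det}(\varepsilon)\asymp\begin{cases}1,&1<s\le2,\\ \varepsilon^{(s-2)/s},&s>2,\end{cases}\qquad\quad \mathcal E_{\rm ran}(\varepsilon)\asymp\begin{cases}1,&1<s<3/2,\\ \varepsilon^{(2s-3)/(2s+1)},&s>3/2.\end{cases}$$

*For $s=3/2$, $\mathcal E_{\rm ran}(\varepsilon)\ge c/\sqrt{\log(1/\varepsilon)}$. The upper bounds require neither $W_+>V$ nor small $\lambda$.*

Part 1 proves the upper bounds. Parts 2 and 3 construct winds that imitate one another, and Parts 4 and 5 deduce the lower bounds.

#### 1) Estimating wind direction by zigzagging

Hold $\phi=0$ and put $b=(U-\kappa_\parallel a_0)/2$. Let $\chi_1$ and $\chi_2$ equal $b\sin^2(2\pi\tau)/(16\pi^2)$ on $[0,\frac12]$ and $[\frac12,1]$, respectively, and vanish elsewhere. Divide $[0,T_0]$ into cells of length $h$ and choose a sign $\sigma_k$ for each cell. For $t=(k+\tau)h$ with $0\le\tau\le1$, prescribe

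$$x^*(t)=\bar x(t)+\sigma_kh^2\big(\chi_1(\tau)e_1+\chi_2(\tau)e_2\big),$$

$$\bar x(t)=(w(0)+a_0e_1)t+\tfrac12bt^2e_2 .$$

The corresponding $a^*=\dot x^*-w(0)$ is known to the fly, and $|\dot a^*-be_2|\le b/2$. For a small fixed $T_0\le T$, (5) and Lemma 2 therefore hold uniformly in $h$ and the signs.

Let $A(t)=\nabla w(\bar x(t))$. Reducing $T_0$ if necessary makes the singular values of $\int_0^{T_0}A$ at least $\lambda T_0/2$, uniformly over $\mathcal W_s$. Since $x^*(T_0)=\bar x(T_0)$, the chain rule gives

$$g(T_0)=\Big(\int_0^{T_0}A\,dt\Big)w(0)+\int_0^{T_0}A(t)(a_0e_1+bte_2)\,dt. \tag{6}$$

This is an integrated form of the relation used with sensor arrays in [10]. Here $A$ must be obtained from the zigzag.

The functions $\tau^i\chi_l(\tau)^j$, $0\le i,j\le n$, are linearly independent on the support of $\chi_l$. Indeed, a relation among them extends analytically to $\mathbb R$. Evaluating it along $\tau_0+\mathbb Z$ gives a polynomial with infinitely many zeros, and varying $\tau_0$ shows that every coefficient vanishes. A dual basis thus provides bounded kernels $\Psi_l(\tau,\tau')$, supported in $\tau'$ on the support of $\chi_l$, with

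$$\int\Psi_l(\tau,\tau')\,(\tau')^i\chi_l(\tau')^j\,d\tau'=\begin{cases}\tau^i,&j=1,\\0,&j\ne1,\end{cases}\qquad 0\le i,j\le n. \tag{7}$$

Estimate the columns of $A$ by

$$\hat A(t)e_l=\sigma_kh^{-2}\int\Psi_l(\tau,\tau')\,\hat g((k+\tau')h)\,d\tau' .$$

On the support of $\chi_l$, Taylor's theorem gives

$$g(t)=\sum_{j=0}^n(\sigma_kh^2\chi_l(\tau))^jg_j(t)+O(h^{2s}),$$

where $g_0=w(\bar x)-w(0)$ and $g_j=\partial_l^jw(\bar x)/j!$ for $j\ge1$. In particular, $g_1=Ae_l$. On each cell, $g_j$ is within $O(h^{s-j})$ of a polynomial of degree at most $n-j$. By (7), the term $j=1$ contributes $Ae_l+O(h^{s-1})$ to the estimate. The terms $j\ge2$ and the remainder contribute $O(h^{s-1})$. Hence

$$\hat A(t)=A(t)+\sigma_kB(t)+O(h^{s-1}+\varepsilon h^{-2}),\qquad|B(t)|\le Ch^{s-2}. \tag{8}$$

The function $B$ comes from $g_0$, so it does not depend on the signs or the sensor errors.

Substitute $\hat g$ and $\hat A$ in (6) and solve for $w(0)$, returning any direction if the solution is undefined or zero. Let $Z$ be the total error in the three quantities so estimated. If $Z$ is below a fixed constant, the angular error is at most $CZ$. Otherwise the same bound follows from $|\hat\zeta-\zeta|\le\pi$.

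In either integral in (6), the term $\sigma_kB$ gives a signed sum of $T_0/h$ fixed quantities of size $O(h^{s-1})$.

- With all signs positive, $Z\le C(h^{s-2}+\varepsilon h^{-2})$. For $s>2$, take $h\asymp\varepsilon^{1/s}$.
- With independent fair signs, the sum has root mean square $O(h^{s-3/2})$. Thus $\mathbb EZ\le C(h^{s-3/2}+\varepsilon h^{-2})$. For $s>3/2$, take $h\asymp\varepsilon^{2/(2s+1)}$.

These choices give the upper bounds. Using random probing signals to average out a fixed disturbance is an established idea in identification [15]. The remaining parts show that no feedback law improves these rates.

#### 2) A family of winds that carries the fly away

Fix $\bar w$ with $W_-<|\bar w|<W_+$, $\bar w_1>V$ and $\bar w_2>0$. If $w(0)=\bar w$ and $\|\nabla w\|\le4\lambda$, then under any inputs

$$\frac{d}{dt}|v-\bar w|\le U-\kappa_\parallel|v-\bar w|+4\lambda\kappa_\perp|x| .$$

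Gronwall's inequality bounds $x$ on $[0,T]$, uniformly for $\lambda\le1$. Hence $|v-\bar w|\le V+C\lambda$, with $C$ independent of $\lambda$. We choose $\lambda_1$ so that every such flight satisfies

$$0<v_-\le\dot x_1\le v_+,\qquad|\ddot x_1|\le C, \tag{9}$$

for constants $v_\pm$.

Put $L=3v_+T$ and $h=L/N$, where $N$ is a large power of two. Let $S$ be a smooth nondecreasing step that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\int_0^1S=\frac12$. For a small $\delta>0$, $j\in\{0,1\}$ and $\theta\in\mathbb R^N$, define

$$p(z)=\log\Big(1+\frac{j\delta}{\bar w_1+a_0}\Big)+\sum_{k=0}^{N-1}\theta_kS(z/h-k),$$

$$F(z)=\int_0^z\exp p,\qquad G=F^{-1},$$

$$w^j_\theta(x)=\bar w+j\delta e_1+2\lambda\big(x_2,\,G(x_1)\big). \tag{10}$$

These fields are smooth and divergence-free. Their directions at the origin satisfy $|\zeta^1-\zeta^0|\ge c\delta$. Describing $F$ by the logarithm of its derivative is borrowed from the construction of quasi-invariant measures on diffeomorphism groups [16]. Constants below do not depend on $h$, $\delta$ or $\theta$.

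Call $\theta$ *admissible* if, for every interval $J$ of indices,

$$\Big|\sum_{k\in J}\theta_k\Big|\le\rho\,h^{s-1}|J|^{\min(1,s-1)}. \tag{11}$$

For a small fixed $\rho$ and small $\delta$, admissibility implies $w^j_\theta\in\mathcal W_s$. To see this, consider two cases.

- If $s\le2$, then $|p(z)-p(z')|\le C\rho|z-z'|^{s-1}$. For $|z-z'|\le h$, use $|p'|\le C\rho h^{s-2}$. Otherwise apply (11) to the intervening cells and to the two end cells.
- If $s>2$, then $|p^{(i)}|\le C\rho h^{s-1-i}$ for $1\le i\le n$. Interpolating between orders $n-1$ and $n$ shows that $p^{(n-1)}$ has $(s-n)$-Hölder constant $C\rho$.

Since $p$ is constant on each side of $[0,L]$, in both cases $p-p(0)$ has Hölder norm of order $s-1$ at most $C\rho$. We may thus arrange $|p|\le\frac12$. As $G'=\exp(-p\circ G)$, the singular values of $\nabla w^j_\theta$ lie in $[\lambda,4\lambda]$. The chain rule bounds the remaining derivatives and the Hölder constant by $C\rho\le M$.

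#### 3) Hiding a change of ground velocity

The next lemma bends the wind pattern to conceal an added ground velocity $\delta e_1$. Each correction is chosen before the fly enters the region that it affects.

**Lemma 3.** *Let $h$ and $\delta$ be small and $\theta$ admissible, and fix any inputs. There is $d\in\mathbb R^N$, with $|d_k|\le C\delta h$, such that the flights in $w^0_\theta$ and $w^1_{\theta+d}$ have airspeeds and accelerations within $C_*\delta h^2$ of each other on $[0,T]$.*

*Each $d_k$ depends only on $\theta_0,\dots,\theta_{k-1}$ and the inputs before the first flight reaches $G(x_1)=kh$. It is zero if that level is not reached.*

*Proof.* Use $p,F,G$ for $w^0_\theta$, and tildes for $w^1_{\theta+d}$. Let $x(t)$ be the first flight. By (9), $z=G(x_1(t))$ increases at a rate bounded above and below, and stays below $L$. Write $t(z)$ for the inverse function. Perfect concealment would require $\tilde F(z)$ to equal

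$$F^*(z)=F(z)+\delta\,t(z).$$

Its derivative is

$$Q=\exp(p+q),\qquad q(z)=\log\Big(1+\frac{\delta}{\dot x_1(t(z))}\Big).$$

By (9), $|q|\le C\delta$ and $q$ is $C\delta$-Lipschitz. Set $E=\tilde F-F^*$ and $r=\tilde p-p-q$. Since $\dot x_1(0)=\bar w_1+a_0$, both vanish at $z=0$. Moreover,

$$E'=Q\,(\exp r-1). \tag{12}$$

At each level that the flight reaches, put

$$\eta_k=\frac{E(kh)}{h\,Q(kh)},\qquad r_k=r(kh),\qquad d_k=-\eta_k-\tfrac32r_k .$$

The first field on the half-plane $x_1\le F(kh)$ involves only $\theta_0,\dots,\theta_{k-1}$. This gives the stated dependence of $d_k$.

We claim that $\Xi_k=(\eta_k,r_k)^T$ is $O(\delta h)$. On the visited part of cell $k$,

$$r(z)=r_k+d_kS(z/h-k)+O(\delta h),\qquad Q(z)/Q(kh)=1+O(h^{s-1}+\delta h).$$

Suppose $|\Xi_k|\le C_0\delta h$ for a fixed $C_0$. Integrating (12) over a full cell gives

$$\Xi_{k+1}=P\,\Xi_k+O(\delta h)+o(1)|\Xi_k|,\qquad P=\begin{pmatrix}1/2&1/4\\-1&-1/2\end{pmatrix}.$$

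The constant in $O(\delta h)$ is independent of $C_0$, and $o(1)\to0$ uniformly as $h\to0$. Since $P^2=0$, the norm $\|\Xi\|=|\Xi|+4|P\Xi|$ satisfies $\|P\Xi\|\le\frac14\|\Xi\|$. For small $h$ we obtain

$$\|\Xi_{k+1}\|\le\tfrac12\|\Xi_k\|+C_1\delta h .$$

Taking $C_0=2C_1$ proves $\|\Xi_k\|\le C_0\delta h$ by induction. Hence $|d_k|\le C\delta h$. By (12), $|E|\le C\delta h^2$ on the whole visited range, including the last partial cell.

Also $|\tilde p-p|\le C\delta$ everywhere, so $\tilde G'\le2$ for small $\delta$. At $z=G(x_1(t))$,

$$|\tilde G(x_1+\delta t)-G(x_1)|=|\tilde G(F^*(z))-\tilde G(\tilde F(z))|\le2|E(z)| .$$

By (10), the path $x(t)+\delta te_1$ therefore has, in the second field, the same airspeed as the first flight up to $O(\delta h^2)$. It has exactly the same acceleration, and it has the correct initial conditions for the second flight. So it solves (1) in the second field up to a residual $O(\delta h^2)$. Gronwall's inequality puts the true second flight within $O(\delta h^2)$ of it in position and velocity, and hence in airspeed and acceleration. ∎

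#### 4) Deterministic strategies

Run the strategy without sensor errors in the linear field $w^0_0$, and apply Lemma 3 to the inputs it produces. The resulting $d$ satisfies $|\sum_{k\in J}d_k|\le C\delta h|J|$. Because $h|J|\le L$, it is admissible when

$$\delta=c\quad(s\le2),\qquad\delta=c\,h^{s-2}\quad(s>2).$$

Choose the smallest permitted $N$ for which $C_*\delta h^2\le\varepsilon$. Then $\delta h^2\asymp\varepsilon$.

In $w^1_d$, let the errors reproduce the readings of the first flight. By induction over samples, the strategy applies the same inputs, so these errors have size at most $\varepsilon$. Inequality (3) gives $\mathcal E_{\rm det}\ge c\delta$. This is constant for $s\le2$ and has order $\varepsilon^{(s-2)/s}$ for $s>2$.

#### 5) Randomized strategies

The field must now be chosen without knowing the maneuver. We give it random structure at every scale, so that the correction in Lemma 3 barely changes its law.

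Let $H_I$ range over the Haar basis of $\mathbb R^N$. For each dyadic index interval $I$ of size at least two, this basis contains the vector equal to $1$ on the first half of $I$, $-1$ on the second half and $0$ elsewhere. It also contains the all-ones vector, to which we assign $|I|=N$. With independent $\xi_I$ of density $f$, set

$$\theta=\rho'h^{s-1}\sum_I|I|^{-\beta}\xi_IH_I,\qquad\beta=\max(2-s,\tfrac14)\in(0,1). \tag{13}$$

At each scale, at most two of the $H_I$ have a nonzero sum over a given interval $J$. Each such sum is at most $\min(|I|,|J|)$ in magnitude. Summing over scales gives

$$\Big|\sum_{k\in J}\theta_k\Big|\le C\rho'h^{s-1}|J|^{1-\beta}.$$

Since $1-\beta\le\min(1,s-1)$, every draw is admissible for a small fixed $\rho'$.

Fix a seed and use error-free readings in $w^0_\theta$. The flight up to level $kh$ is determined by $\theta_0,\dots,\theta_{k-1}$, so the correction $d(\theta)$ of Lemma 3 is predictable. Extend it to all of $\mathbb R^N$ by evaluating $d_k$ at $(\theta_0,\dots,\theta_{k-1},0,\dots,0)$ if that vector is admissible, and setting $d_k=0$ otherwise. Truncation preserves (11), so this agrees with the original definition for admissible $\theta$.

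Assume $C_*\delta h^2\le\varepsilon$, and generate the errors in $w^1_{\theta'}$ as follows. Simulate a flight in the first family under the inputs actually applied. When it reaches level $kh$, compute $d_k$ and continue with $\theta_k=\theta'_k-d_k$. Report the simulated airspeed and acceleration as long as the recovered coefficients are admissible and the required errors are at most $\varepsilon$. Otherwise report the true values.

This rule uses neither the seed nor future inputs. If $\theta'=\theta+d(\theta)$ with $\theta$ admissible, Lemma 3 and induction over samples show that it reproduces every reading from $w^0_\theta$.

It remains to compare the laws of $\theta$ and $\theta+d(\theta)$. In Lemma 1 take

$$\ell_I=\frac{|I|^{\beta-1}H_I}{\rho'h^{s-1}},\qquad\bar d=C\delta h .$$

There are $O(N/2^i)$ basis vectors with $|I|=2^i$. Therefore

$$\mathrm{TV}\le C\delta h^{2-s}\Big(\sum_I|I|^{2\beta}\Big)^{1/2}\le\begin{cases}C\delta,&s<3/2,\\ C\delta\sqrt{\log N},&s=3/2,\\ C\delta h^{3/2-s},&s>3/2.\end{cases}$$

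Taking $\delta=c$, $c/\sqrt{\log N}$ and $c\,h^{s-3/2}$, respectively, makes $\mathrm{TV}\le\frac12$ for every seed. Choose $N$ as in Part 4, so that $\delta h^2\asymp\varepsilon$. Inequality (3) gives $\mathcal E_{\rm ran}\ge c\delta$. In the second case $\log N\asymp\log(1/\varepsilon)$. In the third, $h\asymp\varepsilon^{2/(2s+1)}$ and $\delta\asymp\varepsilon^{(2s-3)/(2s+1)}$. This completes the proof of Theorem 2. ∎

**Table I.** Order of the optimal worst-case error in wind direction, under the hypotheses of Theorems 1 and 2.

| Wind | Smoothness | Deterministic | Randomized |
|---|---|---|---|
| Slower than the fly | $s>1$ | $\varepsilon$ | $\varepsilon$ |
| Possibly faster | $1<s<3/2$ | $1$ | $1$ |
| Possibly faster | $s=3/2$ | $1$ | at least $1/\sqrt{\log(1/\varepsilon)}$ |
| Possibly faster | $3/2<s\le2$ | $1$ | $\varepsilon^{(2s-3)/(2s+1)}$ |
| Possibly faster | $s>2$ | $\varepsilon^{(s-2)/s}$ | $\varepsilon^{(2s-3)/(2s+1)}$ |

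## V. Discussion

The proposal in [5] that an inertial angle can replace vision holds for a physical accelerometer once a steady, nondegenerate wind pattern supplies the ground reference. The estimators given here need no map, no sensor array and no initial guess of the direction.

Their limits come from bounded thrust. A zigzag of duration $h$ displaces the fly by only about $h^2$, while a field of smoothness $s$ can contain ripples of size $h^s$ at the same wavelength. For $s\le2$, these ripples can conceal a fixed change in wind direction from any deterministic maneuver. Random signs gain a factor $\sqrt h$, and Theorem 2 shows that feedback cannot improve the resulting rate. With a Lipschitz gradient, for example, random zigzags achieve error $O(\varepsilon^{1/5})$, while the worst-case error of deterministic strategies does not tend to zero. Irregular casting could therefore have a sensory benefit, although these results do not show that animals exploit it.

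Unlike [5], our upper bounds assume a calibrated sensorimotor system. The lower bounds apply equally when calibration is unknown. The guarantees are worst-case over divergence-free fields, so they do not exclude better performance under a statistical model of turbulence [3] or under additional equations of fluid motion. Steadiness also matters: by (4), if the pattern drifts at constant velocity, the fly recovers the wind relative to the pattern.

Two boundary cases remain open: the rate when $W_+=V$, and whether randomized estimation is consistent at $s=3/2$. It would also be useful to know whether the rates in Table I can be attained while the fly calibrates its own sensors.
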